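# Exact Uniform Error Rates for Physics-Informed Learning in the Critical Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a function $u^*$ in a Sobolev ball from $n$ noisy values and $m$ noisy observations of $Du^*$, where $D$ is an elliptic operator whose order is half the dimension. Gradients in the plane and Laplacians in dimension four are the basic cases. We ask how small the largest pointwise error can be, and whether physics-informed kernel methods make it that small. For $n=O(m)$, we determine the minimax uniform error with its exact constants. It is the sum of a term of order $n^{-1/2}$ and a term of order $m^{-1/2}\log m$, and it saturates at $m\asymp n\log^2 n$. A suitably tuned kernel estimator is optimal among linear estimators. However, a nonlinear correction multiplies its second term by an explicit factor $\kappa\in(0.6,1)$, and no estimator does better. This factor has a phase transition in the smoothness. On a planar domain it is determined by the boundary, although the boundary does not affect the constant of the kernel estimator.

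## 1 Introduction

Many scientific problems provide measurements of a function together with measurements of its derivatives, such as heights and slopes of a surface, or a potential and its source. Brogat-Motte, Bona-Pellissier, Meanti and Rosasco [1] analyze the physics-informed kernel estimator (PIKS) for the data
$$y_i=u^*(x_i)+\varepsilon_i\quad(i\le n),\qquad d_j=Du^*(z_j)+\xi_j\quad(j\le m).$$
They show that their bound on the mean squared error improves with $m$ until it saturates.

Their simulations include the gradient on a disk and the Laplacian on the four-dimensional torus. In both examples, the dimension is exactly twice the order of $D$. Inverting an elliptic operator of order $q$ leaves noise of variance about $|k|^{-2q}/m$ at frequency $k$. When $d=2q$, every dyadic band of frequencies contributes the same variance, so the error is a log-correlated field. The mean squared error says little about the peaks of such a field.

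In this paper we ask: *how small can the largest error be, and does the kernel estimator achieve it?* Equivalently, how narrow can a confidence band of constant width be?

We make the following contributions.

- We find the exact asymptotic uniform error of the best linear estimator, and show that PIKS attains it.
- We find the exact asymptotic error of the best estimator of any kind. Its differential term is strictly smaller, and it is attained by a pointwise correction of PIKS.
- We show that the optimal constant has a phase transition in the smoothness $s$, at $s=2d$ on the torus and at $s=5/2$ on planar domains.
- We deduce that the oracle error is reached if and only if $m\gg n\log^2n$. The sufficient condition in [1], for the weaker $L^2$ loss, requires at least $m\gtrsim n^2$.

### 1.1 Related work

**Settings.** Regression with derivative data goes back to Kimeldorf and Wahba [2]. Hall and Yatchew [3] showed that such data can yield parametric rates. The logarithmic growth of the variance when planar slopes are integrated is classical in optics [4].

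**Methods.** PIKS was introduced in [5]. Our correction compares estimates at several resolutions, an idea from spatially adaptive estimation [6, 7]. To obtain exact constants, we use two thresholds at each resolution and take the midpoint of the surviving values. The sum of the two thresholds is analogous to the level $\sqrt{2\log N}+\sqrt{2\log M}$ for recovering $M$ signals among $N$ coordinates [8].

**Theory.** Mean-square bounds for physics-informed kernels appear in [1, 5, 9], and minimax rates under approximate physical laws in [10, 11]. Leroux et al. [12] prove uniform upper bounds for noiseless, actively chosen data. None of these results gives the minimax uniform error from noisy differential observations.

In ordinary regression and white noise, linear estimators attain the exact minimax constant for $L^2$ loss on Sobolev balls [13] and for uniform loss on Hölder balls [14, 15]. Tsybakov [16] found exact uniform constants for adaptation to unknown Sobolev smoothness. In those problems the stochastic error is concentrated at one scale, whereas here all scales contribute.

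The leading order of the maximum is known for the planar free field [17] and the four-dimensional membrane model [18]. We borrow the comparison with a tree and the multiscale second moment method from that literature [17, 19]. The spikes in our lower bound are related to the hidden paths of [20].

## 2 Physics-informed regression in the uniform norm

### 2.1 Problem setup

Let $\mathcal H$ be a reproducing kernel Hilbert space on $\mathcal X$. Fix $R>0$ and $\delta\in(0,1/2)$. Given the design points, the **uniform error** of an estimator $\check u$ is
$$r(\check u)=\inf\Big\{r:\ \sup_{\|u^*\|_{\mathcal H}\le R}\mathbb P\Big(\sup_{x\in\mathcal X}|\check u(x)-u^*(x)|>r\Big)\le\delta\Big\},$$
where the probability is over the noise.

Let $r_{\rm all}$ be the infimum of $r(\check u)$ over all estimators. Let $r_{\rm lin}$ be the infimum over estimators that are linear in the responses $(y_i,d_j)$, with arbitrary dependence on the design. We write $a\sim b$ when $a/b\to1$ in probability over the design.

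### 2.2 Kernel estimator

The PIKS estimator is
$$\hat u=\operatorname*{argmin}_{u\in\mathcal H}\ \frac1n\sum_{i=1}^n(u(x_i)-y_i)^2+\frac\gamma m\sum_{j=1}^m\|Du(z_j)-d_j\|_2^2+\lambda\|u\|_{\mathcal H}^2 .$$
It is linear whenever the kernel, $\lambda$ and $\gamma$ are chosen without using the responses.

## 3 Main results

We state the assumptions in Section 3.1. Section 3.2 treats linear estimators, Section 3.3 treats all estimators, and Section 3.4 derives the saturation threshold.

### 3.1 Assumptions

**Assumption 1 (Critical dimension).** One of the following holds.

- **(T)** $\mathcal X=\mathbb T^d=\mathbb R^d/\mathbb Z^d$. The operator $D$ is scalar or vector valued, has real constant coefficients, and is homogeneous of order $d/2$. It is elliptic: $p(k):=\|De^{2\pi ik\cdot x}\|_2^2>0$ for all real $k\ne0$. We set $A=\int_{S^{d-1}}d\omega/p(\omega)$ and $d_*=d$.
- **(G)** $\mathcal X$ is the closure of a bounded, simply connected planar domain with $C^\infty$ boundary, and $D=\nabla$. We set $d=2$, $A=|\mathcal X|/(2\pi)$ and $d_*=1$.

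The constant $A$ measures the variance contributed by each scale. The number $d_*$ is the dimension of the set where estimation is hardest: the whole torus in (T), and the boundary in (G).

**Assumption 2 (Sobolev kernel).** $\mathcal H=H^s(\mathcal X)$ with an equivalent norm, for a real $s>d$.

This condition makes evaluations of $Du$ continuous on $\mathcal H$. It coincides with the smoothness condition in the examples of [1].

**Assumption 3 (Sampling).** The design points are independent with uniform law $\rho$. The noises are independent of each other and of the design, with laws $N(0,\sigma_V^2)$ and $N(0,\sigma_D^2I)$ for fixed $\sigma_V,\sigma_D>0$. Finally, $n\to\infty$ and $n=O(m)$.

Exact constants require a specified noise law, which we take to be Gaussian. Throughout, $c_\delta$ is defined by $\mathbb P(|N(0,1)|>c_\delta)=\delta$, and
$$\beta=2s-d,\qquad U=\sigma_D\sqrt{\frac{2dA}{m}}\,\log m .$$

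### 3.2 Uniform error of kernel methods

**Theorem 3.1 (Linear estimators).** *Under Assumptions 1–3,*
$$r_{\rm lin}\sim\frac{c_\delta\sigma_V}{\sqrt n}+\frac U\beta .$$
*PIKS attains this error with*
$$\gamma=\frac{m\sigma_V^2}{n\sigma_D^2},\qquad\lambda=\frac{\sigma_V^2}{n\log m}.\tag{1}$$

*Sketch of proof.* The ball contains spikes of height $m^{-1/2}$ and width $m^{-1/\beta}$ at every location. A linear estimator must therefore resolve frequencies up to about $m^{1/\beta}$ everywhere. The noise in the nonzero frequencies below $m^t$ has maximum about $tU$. The mean of $u^*$ is invisible to $D$ and contributes the first term.

### 3.3 Minimax uniform error

Define $\kappa$ by
$$\frac\kappa\beta=\max_{0\le t\le1/\beta}\ \frac12\Big[t+\min\Big\{t,\sqrt{t(1-\beta t)/d_*}\Big\}\Big].\tag{2}$$
The maximand equals $t$ up to $t_\circ=1/(\beta+d_*)$ and is concave afterwards. With $\varrho=\beta/d_*$, the critical point of the second branch is $\beta t=\frac12(1+(1+\varrho)^{-1/2})$. It exceeds $t_\circ$ exactly when $\varrho<3$. Hence
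$$\kappa=\begin{cases}\dfrac{1+\sqrt{1+\varrho}}4,&\varrho\le3,\\[8pt]\dfrac{\varrho}{1+\varrho},&\varrho\ge3.\end{cases}$$
Since $\varrho>1$, we have $(1+\sqrt2)/4<\kappa<1$.

We now define the corrected estimator. Write $\bar u=\int u\,d\rho$. In case (T), let $\mathcal Eu=u$. In case (G), a dilation leaves $\sigma_D^2A$ unchanged, so we may assume $\mathcal X\subset(0,1)^2\subset\mathbb T^2$. We then let $\mathcal Eu=\bar u+\mathcal E_0(u-\bar u)$, where $\mathcal E_0$ is a linear extension operator to $\mathbb T^2$, bounded on both $H^1$ and $H^s$ [21, Ch. VI]. Let $S_tu$ be the Fourier sum of $\mathcal Eu$ over $|k|\le m^t$, where $|\cdot|$ is the maximum norm.

For an integer $J$, put $h=1/(\beta J)$ and, for $0\le j\le J$,
$$t_j=jh,\qquad b_j=(t_j+h)U,\qquad a_j=\Big(\min\Big\{t_j,\sqrt{t_j(1-\beta t_j+2sh)/d_*}\Big\}+h\Big)U .$$
With $\hat u$ tuned by (1), call a number $v$ *plausible at $x$* if, for some $j$,
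$$|S_{t_j}\hat u(x)-v|\le a_j\qquad\text{and}\qquad|S_{t_i}\hat u(x)-v|\le b_i\quad\text{for all }i\ge j.\tag{3}$$
Let $\tilde u(x)$ be the midpoint of the smallest and largest plausible values, or $\hat u(x)$ if there are none. This construction uses neither $R$ nor $\delta$.

**Theorem 3.2 (All estimators).** *Under Assumptions 1–3,*
$$r_{\rm all}\sim\frac{c_\delta\sigma_V}{\sqrt n}+\kappa\,\frac U\beta .$$
*The estimator $\tilde u$ attains this error if $J\to\infty$ sufficiently slowly.*

*Sketch of proof.* At frequency $m^t$, a function in the ball exceeds the noise level in at most about $m^{1-\beta t}$ cells. The noise on those cells is bounded by $a_j$, and the noise everywhere by $b_j$. Applied at the finest scale where $u^*$ is active at $x$, these bounds make the true value plausible, up to the error in the mean. Any two plausible values differ by at most $\max_j(a_j+b_j)$.

For the lower bound, we hide spikes among the peaks of the noise. An estimator must either overshoot at false peaks or undershoot at true ones. Both kinds are numerous enough to meet large values of the low-frequency error.

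There are two smoothness regimes.

- *Sparse regime ($\beta<3d_*$).* The maximum in (2) lies beyond $t_\circ$. The targets in our lower bound carry many isolated spikes.
- *Dense regime ($\beta\ge3d_*$).* The differential term equals $t_\circ U$. This is the noise in the frequencies that the ball can excite at all locations simultaneously. Finer features cost nothing to first order.

### 3.4 Saturation

If $Du^*$ is known exactly, only an additive constant remains to be estimated. The resulting oracle error is asymptotic to $c_\delta\sigma_V/\sqrt n$.

**Corollary 3.3 (Saturation threshold).** *Under Assumptions 1–3, each of $r_{\rm all}$ and $r_{\rm lin}$ is asymptotic to the oracle error if and only if $m/(n\log^2n)\to\infty$. If $m/(n\log^2n)\to0$, then $r_{\rm all}\sim\kappa\,r_{\rm lin}$.*

This follows by comparing the two terms in the theorems. In particular, for $n=m$, linear methods asymptotically need $\kappa^{-2}$ times as many observations as $\tilde u$ to reach the same accuracy.

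## 4 Examples

### 4.1 Example 1: Laplacians and gradients on the torus

For $D=\Delta$ on $\mathbb T^4$, we have $A=1/(8\pi^2)$, and
$$\frac U\beta=\frac{\sigma_D\log m}{2\pi(s-2)\sqrt m},\qquad\kappa=\begin{cases}(1+\sqrt{s/2})/4,&4<s\le8,\\1-2/s,&s\ge8.\end{cases}$$
The corresponding simulation in [1] uses a finite-rank version of this model.

For $D=\nabla$ on $\mathbb T^2$, we have $A=1/(2\pi)$, and
$$\frac U\beta=\frac{\sigma_D\log m}{(s-1)\sqrt{2\pi m}},\qquad\kappa=\begin{cases}(1+\sqrt s)/4,&2<s\le4,\\1-1/s,&s\ge4.\end{cases}$$

### 4.2 Example 2: Gradients on a planar domain

On a domain of unit area, $U/\beta$ is the same as on $\mathbb T^2$, whatever the shape. However,
$$\kappa=\begin{cases}(1+\sqrt{2s-1})/4,&2<s\le5/2,\\1-1/(2s-1),&s\ge5/2.\end{cases}$$

At the boundary, the variance of the noise doubles while the logarithm of the number of cells halves. These effects cancel in the maximum of the noise, so the constant of PIKS is unchanged. A target can nevertheless place all its fine features on the boundary, which raises the minimax constant. For $s=3$, we get $\kappa\approx0.68$ on the torus and $\kappa=0.8$ on the domain. The sample-size factors $\kappa^{-2}$ are about $2.14$ and $1.56$.

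## 5 Conclusion and research directions

We have determined the uniform error of learning from values and differential observations in the critical dimension. Kernel methods have the optimal order and the best linear constant. The minimax constant is smaller, and depends on both the smoothness and the presence of a boundary.

Our results are first-order asymptotics, with remainders that may decay slowly. Several questions are left open. What is the second-order term? What happens when $n\gg m$, or when the design is not uniform? Can the constant be attained without knowing $s$?

## Appendix A. Proofs

Section A.1 controls the design. Sections A.2 and A.3 prove the upper bounds, and Sections A.4–A.7 prove the lower bounds.

Write $\ell=\log m$, $T=1/\beta$ and $\nu=\sigma_D\sqrt{A/m}$, so that $U=\sqrt{2d}\,\nu\ell$. Implicit constants do not depend on $n$, $m$ or $u^*$. "With high probability" means with probability tending to one.

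We use three facts about a centered Gaussian vector $G$ [22, Ch. 2].

- *Anderson's inequality.* $\mathbb P(G+a\in K)\le\mathbb P(G\in K)$ for every vector $a$ and symmetric convex set $K$.
- *Slepian's inequality.* Increasing the covariances at fixed variances makes $\max G$ stochastically smaller.
- *Concentration.* $\mathbb P(|\max G-\mathbb E\max G|>y)\le2\exp(-y^2/(2\max_i\operatorname{Var}G_i))$.

In case (G), $\Phi$ denotes a conformal map onto the unit disk. By the Kellogg–Warschawski theorem [24, Ch. 3], it extends to a $C^\infty$ diffeomorphism of the closures.

### A.1 Concentration of the design

Define
$$Q(u)=\frac n{\sigma_V^2}\|u\|_{L^2(\rho)}^2+\frac m{\sigma_D^2}\|Du\|_{L^2(\rho)}^2+\frac{\|u\|_{\mathcal H}^2}\ell,\qquad\widehat Q(u)=\|\mathsf Su\|_2^2+\frac{\|u\|_{\mathcal H}^2}\ell,$$
where $\mathsf Su=\big((u(x_i)/\sigma_V)_i,(Du(z_j)/\sigma_D)_j\big)$.

**Lemma A.1 (Empirical norm).** *In probability, $\sup_{u\ne0}|\widehat Q(u)/Q(u)-1|\to0$.*

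*Proof.* Suppose $Q(u)\le1$. Then $\bar u^2\lesssim1/n$ and $\|u-\bar u\|_{H^s}^2\lesssim\ell$. Ellipticity, or the Poincaré inequality, gives $\|u-\bar u\|^2_{H^{d/2}}\lesssim1/m$. Interpolate to orders slightly above $d/2$ and $d$, and apply the Sobolev embedding. For some $c_1>0$, this gives
$$\|u\|_\infty^2\lesssim n^{-1}+m^{-2/3},\qquad\|Du\|_\infty^2\lesssim m^{-c_1}.$$
In the Hilbert space $(\mathcal H,Q)$, each observation thus contributes a positive operator whose trace obeys the corresponding bound. The expectations of these operators sum to at most the identity.

The centered sum over value observations has expected squared Hilbert–Schmidt norm $\lesssim n(n^{-1}+m^{-2/3})^2\to0$.

For the differential observations we use Bernstein's inequality [23]. If $X_j$ are independent, centered, self-adjoint Hilbert–Schmidt operators with $\|X_j\|\le K$, and $V=\sum_j\mathbb EX_j^2$ satisfies $\|V\|\le v$, then
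$$\mathbb P\Big(\Big\|\sum_jX_j\Big\|>y\Big)\le14\,\frac{\operatorname{Tr}V}v\exp\Big(-\frac{y^2/2}{v+Ky/3}\Big)\qquad\text{for }y\ge\sqrt v+K/3.$$
Here we may take $v=K\asymp m^{-c_1}$, and $\operatorname{Tr}V\le mK^2$. The bound tends to zero for every fixed $y>0$. ∎

It therefore suffices to prove the theorems along an arbitrary sequence of designs with $\widehat Q=(1+o(1))Q$. We fix such a sequence.

### A.2 High-probability bounds for PIKS

Let $e=\hat u-u^*$, with the tuning (1). For a linear functional $L$, put $v(L)=\sup\{L(u)^2:Q(u)\le1\}$. All bounds in this section are uniform over $\|u^*\|_{\mathcal H}\le R$.

**Lemma A.2 (Functionals of the error).** *The variable $L(e)$ is Gaussian, with mean $O(\sqrt{v(L)/\ell})$ and variance at most $(1+o(1))v(L)$. With high probability, $\|e\|_{\mathcal H}^2\lesssim m\ell$.*

*Proof.* Identify $\widehat Q$ with the operator $\mathsf S^*\mathsf S+\ell^{-1}I$ on $\mathcal H$. The normal equations give
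$$e=-\ell^{-1}\widehat Q^{-1}u^*+\widehat Q^{-1}\mathsf S^*w,$$
where $w$ is a standard Gaussian vector of dimension $O(m)$. The first term has $\widehat Q$-norm at most $R/\sqrt\ell$. The second has covariance at most $\widehat Q^{-1}$ and $\widehat Q$-norm at most $\|w\|_2$. ∎

Consider $O(m^a)$ functionals with $v(L)\le(b+o(1))\nu^2\ell$, where $a,b\ge0$ are bounded. By Lemma A.2 and a union bound, with probability at least $1-\ell^{-2}$,
$$\max_L|L(e)|\le(\sqrt{2ab}+o(1))\,\nu\ell.\tag{4}$$
We call $L$ *negligible* if $v(L)=o(\nu^2\ell)$. By (4), polynomially many negligible functionals contribute $o(U)$.

**Lemma A.3 (Error at one scale).** *Fix $t\in[0,T]$ and $a\ge0$. Let $E\subset\mathcal X$ be a nonrandom set covered by $O(m^a)$ balls of radius $m^{-t}$. With high probability,*

1. $\sup_{\mathcal X}|S_te-\bar e|\le(t+o(1))U$,
2. $\sup_E|S_te-\bar e|\le(\sqrt{ta/d_*}+o(1))U$,
3. $\sup_{\mathcal X}|e-S_Te|=o(U)$.

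*Proof.* *Step 1: discretization.* If $Q(u)\le1$, the Fourier coefficients $u_k$ of $\mathcal Eu$ satisfy
$$\sum_{k\ne0}\big(m|k|^d+\ell^{-1}|k|^{2s}\big)|u_k|^2\lesssim1.$$
By Cauchy–Schwarz, uniformly in $t$ and for $|x-y|\lesssim m^{-t}$,
$$|S_tu(x)-S_tu(y)|^2\lesssim\frac1m,\qquad|u(x)-S_Tu(x)|^2\lesssim\frac{\log\ell}m.\tag{5}$$
For the second bound, split the sum at $|k|=(m\ell)^{1/\beta}$. Both functionals in (5) are negligible.

Since $s>d/2+1$, Lemma A.2 shows that $e$ and $S_te$ have Lipschitz constants $O(\sqrt{m\ell})$ with high probability. We may therefore replace $\mathcal X$ by an $m^{-2}$-net, and (4)–(5) prove claim 3. They also reduce claim 1 to a maximal $m^{-t}$-separated set $N_t\subset\mathcal X$, which has $O(m^{dt})$ points. Claim 2 reduces to $O(m^a)$ points of $N_t$.

*Step 2: case (T).* The functional $L(u)=S_tu(x)-\bar u$ satisfies
$$v(L)\le\frac{\sigma_D^2}m\sum_{0<|k|\le m^t}\frac1{p(k)}=\nu^2(t\ell+O(1)).$$
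Claims 1 and 2 follow from (4).

*Step 3: variances in case (G).* Let $\pi_{x,t}$ be the uniform probability on $B(x,m^{-t})\cap\mathcal X$, and put $M_{x,t}(u)=\int u\,d\pi_{x,t}-\bar u$. The density of $\pi_{x,t}$ has $L^2$ norm $O(m^t)$, and $Q(u)\le1$ implies $\|u-S_tu\|_{L^2}\lesssim m^{-t-1/2}$. Together with (5), this shows that $M_{x,t}$ differs from $u\mapsto S_tu(y)-\bar u$ by a negligible functional whenever $|x-y|\lesssim m^{-t}$.

Let $\pi$ be a signed measure with bounded density and total mass zero. Solving the Neumann problem on the disk and using conformal invariance gives
$$\sup_u\frac{(\int u\,d\pi)^2}{\int_{\mathcal X}\|\nabla u\|_2^2}=\frac1{2\pi}\iint\mathcal G(x,y)\,\pi(dx)\,\pi(dy),$$
where, with complex moduli in the first expression,
$$\begin{aligned}\mathcal G(x,y)&=-\log|\Phi(x)-\Phi(y)|-\log|1-\Phi(x)\overline{\Phi(y)}|\\&=-\log|x-y|-\log\big(|x-y|+\operatorname{dist}(x,\partial\mathcal X)\big)+O(1).\end{aligned}$$
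Thus integration against $\pi$ has $v\le\nu^2\iint\mathcal G\,d\pi\,d\pi$.

Split $N_t$ into $O(\ell)$ groups, on each of which $\max\{\operatorname{dist}(x,\partial\mathcal X),m^{-t}\}\asymp m^{-\tau}$ for one $\tau\in[0,t]$. Such a group has $O(m^{2t-\tau})$ points. Up to $O(1)$, the integral of $\mathcal G$ equals

- $(t+\tau)\ell$ against $\pi_{x,t}\otimes\pi_{x,t}$;
- $2\tau\ell$ against $\pi_{x,t}\otimes\pi_{x,\tau}$ and against $\pi_{x,\tau}\otimes\pi_{x,\tau}$;
- zero when one factor is $\rho$.

Hence
$$v(M_{x,t})\le\nu^2(2t\ell+O(1)),\qquad v(2M_{x,t}-M_{x,\tau})\le\nu^2((4t-2\tau)\ell+O(1)).\tag{6}$$
The first bound holds uniformly in $x\in\mathcal X$ and $t\in[0,T]$. With (4), it proves claim 2.

*Step 4: claim 1 in case (G).* On one group, (4) and (6) give
$$|2M_{x,t}(e)-M_{x,\tau}(e)|\le(4t-2\tau+o(1))\nu\ell.$$
Moreover, $M_{x,\tau}$ differs negligibly from $M_{x',\tau}$ for some $x'$ in an $m^{-\tau}$-net of the boundary. This net has $O(m^\tau)$ points, so (4) and (6) give $|M_{x,\tau}(e)|\le(2\tau+o(1))\nu\ell$. Adding the two bounds yields
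$$|M_{x,t}(e)|\le(2t+o(1))\nu\ell=(t+o(1))U.$$
The failure probabilities over all groups sum to $O(1/\ell)$. ∎

### A.3 Upper bounds in Theorems 3.1 and 3.2

The functional $u\mapsto\bar u$ has $v\le\sigma_V^2/n$. By Lemma A.2, for every fixed $\eta>0$,
$$\limsup\ \sup_{u^*}\ \mathbb P\big(|\bar e|>(c_\delta+\eta)\sigma_V/\sqrt n\big)<\delta.\tag{7}$$
Lemma A.3 with $t=T$ gives $\sup|e|\le|\bar e|+(T+o(1))U$ with high probability. This proves the upper bound in Theorem 3.1.

For Theorem 3.2, fix $J$ and put $\Delta_j=S_{t_j}u^*-S_{t_{j-1}}u^*$ for $1\le j\le J$. This trigonometric polynomial has degree at most $m^{t_j}$ and $L^2$ norm $O(m^{-st_{j-1}})$. Partition the torus into cubes $C$ of side $\asymp m^{-t_j}$. The rescaled Sobolev inequality on each cube and Parseval's identity give
$$\sum_C\sup_C|\Delta_j|^2\lesssim m^{dt_j}\|\Delta_j\|_{L^2}^2\lesssim m^{-\beta t_j+2sh}.$$
Hence $E_j=\{x\in\mathcal X:|\Delta_j(x)|>m^{-1/2}\}$ is covered by $O(m^{1-\beta t_j+2sh})$ of these cubes. Set $E_0=\mathcal X$, and let $j(x)$ be the largest $j$ with $x\in E_j$. Since $\|u^*-S_Tu^*\|_\infty\lesssim m^{-1/2}$,
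$$|u^*(x)-S_{t_i}u^*(x)|\lesssim Jm^{-1/2}=o(U)\qquad\text{for all }i\ge j(x).$$
Apply Lemma A.3 to the pairs $(t_j,E_j)$. With high probability, for all $x$ simultaneously, $u^*(x)+\bar e$ satisfies (3) with $j=j(x)$.

If $v$ and $v'$ satisfy (3) with indices $j\le j'$, comparing both with $S_{t_{j'}}\hat u(x)$ gives $|v-v'|\le b_{j'}+a_{j'}$. Therefore, with high probability,
$$\sup_{\mathcal X}|\tilde u-u^*|\le|\bar e|+\tfrac12\max_j(a_j+b_j).$$
By (2), the last term divided by $U$ tends to $\kappa/\beta$ as $J\to\infty$. We conclude by (7) and a diagonal argument. ∎

### A.4 Reduction to a Gaussian sequence model

Let $f=\sum_kf_ke^{2\pi ik\cdot x}$ be a real trigonometric polynomial on $\mathbb T^{d_*}$. In case (T), set $\iota f=f$ and $p_*=p$. In case (G), identify $\mathbb T^1$ with the unit circle, and hence with $\partial\mathcal X$. Let $\iota f$ be the harmonic extension of $f$ to the disk, composed with $\Phi$, and set $p_*(k)=2\pi|k|/|\mathcal X|$.

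In both cases $\iota f$ agrees with $f$ on $\mathbb T^{d_*}$, and
$$\|D\iota f\|^2_{L^2(\rho)}=\sum_kp_*(k)|f_k|^2,\qquad\|\iota f\|_{\mathcal H}^2\lesssim\sum_k(1+|k|)^{\beta+d_*}|f_k|^2.\tag{8}$$
In case (G), the second bound expresses the continuity of harmonic extension from $H^{s-1/2}$ to $H^s$. We also have $\|\iota f\|_{L^2(\rho)}\le|f_0|+O(\|f-f_0\|_{L^2})$. The constant $A_*=\int_{S^{d_*-1}}d\omega/p_*(\omega)$ satisfies $d_*A_*=dA$.

Fix $\eta>0$ and $t\in(0,T)$. For a constant $B$, define
$$I_0=\frac{(1+\eta)n}{\sigma_V^2},\qquad I_k=\frac{(1+\eta)m(p_*(k)+B)}{\sigma_D^2}\quad(k\ne0),\qquad\|f\|_I^2=\sum_kI_k|f_k|^2.$$
If $f$ has degree at most $2m^t$, then (8) gives
$$\|\iota f\|_{\mathcal H}^2\lesssim f_0^2+m^{\beta t-1}\|f-f_0\|_I^2=o(\|f\|_I^2).\tag{9}$$
Since $n=O(m)$, we can choose $B=B(\eta)$ so that, for large $m$ and all such $f$,
$$\|\mathsf S\iota f\|_2^2\le\widehat Q(\iota f)\le\|f\|_I^2.$$

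Consider the observation $Y=f+W$, where $W$ is white noise for the inner product $\langle\cdot,\cdot\rangle_I$. The standardized responses for the target $\iota f$ can be simulated from $Y$. Indeed, project $Y$ to degree $2m^t$, apply the contraction $\mathsf S\iota$, and add independent Gaussian noise to complete the covariance to the identity. Every estimator is thus a randomized function of $Y$.

**From now on we work on $\mathbb T^{d_*}$ and drop the stars from $d_*$, $p_*$ and $A_*$.** We redefine $\nu^2=\sigma_D^2A/((1+\eta)m)$, so that $\sqrt{2d}\,\nu\ell=U/\sqrt{1+\eta}$.

### A.5 High points of log-correlated fields

Let $0\le a<b$. A centered Gaussian field $G$ on a finite set $X\subset\mathbb T^d$ is an *$(a,b)$-field* if, uniformly in $x,y\in X$ and $\tau\in[a,b]$,
$$\operatorname{Var}G(x)=(b-a+o(1))\ell,\qquad\operatorname{Cov}(G(x),G(y))\le(\tau-a+o(1))\ell\quad\text{when }|x-y|\ge m^{-\tau}.$$

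**Lemma A.4 (Covariances).** *Let $\chi_k=\chi_{-k}\in[0,1]$ equal one for $2m^a\le|k|\le m^b$ and vanish outside $m^a\le|k|\le2m^b$. Put $\Gamma(x)=\nu^{-2}\sum_k\chi_ke^{2\pi ik\cdot x}/I_k$. Then $\Gamma(0)=(b-a)\ell+O(1)$. Moreover, $\Gamma(x)\le(\tau-a)\ell+O(1)$ whenever $|x|\ge m^{-\tau}$ and $\tau\in[a,b]$. The constants do not depend on $a,b,\tau$.*

*Proof.* Comparison with an integral gives $\sum_{0<|k|\le N}(p(k)+B)^{-1}=A\log N+O(1)$. This evaluates $\Gamma(0)$ and bounds the contribution of $|k|\le m^\tau$. It also shows that the two transition shells of $\chi$ contribute $O(1)$.

On each remaining dyadic shell $|k|\asymp2^j$, sum by parts in a coordinate where $|x|$ is attained. There are $O(2^{j(d-1)})$ lattice lines. Along each, the size and total variation of $(p+B)^{-1}$ are $O(2^{-jd})$. The shell therefore contributes $O(2^{-j}/|x|)$. These bounds sum to $O(1)$ over $2^j\gtrsim m^\tau$. ∎

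**Lemma A.5 (Maximum over a subset).** *Let $G$ be an $(a,b)$-field on $X$. Fix $\theta>0$ and put*
$$\Theta=\sup_{a\le\tau\le b}\ \sup_x\ m^{\theta(\tau-a)}\,\frac{\#(X\cap B(x,m^{-\tau}))}{\#X}.$$
*Then, uniformly in $X$,*
$$\mathbb P\big(\max_XG\ge\sqrt{2\theta}\,(b-a)\ell\big)\ge\frac{m^{-o(1)}}{1+\Theta}.$$
*If $\Theta\le m^{o(1)}$, then $\max_XG\ge(\sqrt{2\theta}\,(b-a)-o(1))\ell$ with high probability.*

*Proof.* *Step 1: comparison field.* Fix an integer $J$, and put $h=(b-a)/J$ and $\tau_j=a+jh$. For $0\le j<J$, partition the torus into $\lceil m^{\tau_j}/\ell\rceil^d$ equal cubes. If there is more than one cube, a uniformly random shift of the partition puts a given point within $m^{-\tau_j}$ of a face with probability $O(1/\ell)$. We can therefore choose the shifts, and a set $X'$ containing at least half of $X$, so that points of $X'$ in different cubes of level $j$ are at least $m^{-\tau_j}$ apart.

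Attach an independent standard Gaussian variable to each cube of each level, and one more to the whole torus. Let $G'(x)$ be the sum of the $J+1$ variables attached to $x$, divided by $\sqrt{J+1}$. If level $j$ is the first to separate $x,y\in X'$, then for large $m$,
$$\operatorname{Corr}(G(x),G(y))\le\frac jJ+o(1)\le\frac{j+1}{J+1}\le\operatorname{Corr}(G'(x),G'(y)).$$
If no level separates them, the last correlation is one. By Slepian's inequality, the probability in the lemma is at least $\mathbb P(\max_{X'}G'\ge y_0)$ for some $y_0>0$ with $y_0^2=(2\theta Jh+o(1))\ell$.

*Step 2: second moment.* Let $N$ count the points of $X'$ whose $J+1$ variables all exceed $y_0/\sqrt{J+1}$. For large $m$, each variable does so with probability at least $m^{-\theta h}$.

A pair of points whose last common cube has level $j$ shares at most $j+2$ variables. The proportion of such pairs is $O(\ell^d\Theta m^{-\theta jh})$, since a cube of level $j$ is covered by $O(\ell^d)$ balls of radius $m^{-\tau_j}$. A pair with no common cube shares one variable. Hence
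$$\frac1{\mathbb P(N>0)}\le\frac{\mathbb EN^2}{(\mathbb EN)^2}\lesssim J\ell^d(1+\Theta)\,m^{2\theta h}.$$
As $J$ is arbitrary, this proves the first claim.

By concentration, $\max G$ deviates from its mean by a fixed multiple of $\ell$ with polynomially small probability. If $\Theta\le m^{o(1)}$, the first claim therefore forces $\mathbb E\max G\ge(\sqrt{2\theta}(b-a)-o(1))\ell$. Concentration then gives the second claim. ∎

**A diffuse prior.** For $0<c\le t$, let $\Pi$ be the projection onto $|k|\le m^c$. Put $M=\min\{\ell,n^{1/4}\}$, and let $f^\circ$ be $M$ times an independent copy of $\Pi W$. If $\Pi Y=f^\circ+\Pi W$, then
$$f^\circ-\mathbb E[f^\circ\mid\Pi Y]=Z_0+Z\tag{10}$$
is independent of $\Pi Y$ and has the law of $(1+M^{-2})^{-1/2}\Pi W$. Here the constant term $Z_0$ has variance $(1-o(1))/I_0$. The remainder $Z$ is independent of $Z_0$, and $\pm Z/\nu$ are $(0,c)$-fields by Lemma A.4.

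### A.6 Lower bound in Theorem 3.1

Let $\check u$ be linear, and let $r>r(\check u)$. At a target $u$, its error is $b_u+\zeta$, where $b_u$ is linear in $u$ and $\zeta$ depends only on the noise. For $u$ in the ball, the events $\sup|b_u+\zeta|\le r$ and $\sup|\zeta|\le r$ both have probability at least $1-\delta>1/2$. They intersect, so by linearity
$$\sup|b_u|\le2r\|u\|_{\mathcal H}/R\qquad\text{for all }u\in\mathcal H.$$

Take $u=\iota f^\circ$ with $c=t$; this target need not lie in the ball. Let $X$ be a regular grid of mesh $\asymp m^{-t}$. The constant term of $f^\circ$ tends to zero in probability, so it contributes $o(r)$ to the bias. By (9), the remaining bias at each point is centered Gaussian with variance $O(r^2\ell^2m^{\beta t-1})$. Its maximum absolute value over $X$ is thus $o(r)$ with high probability. Consequently,
$$\mathbb P\big(\max_X|\check u-f^\circ|\le(1+o(1))r\big)\ge1-\delta-o(1).$$

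On the other hand, by (10) and Anderson's inequality, $\max_X|\check u-f^\circ|$ is stochastically at least
$$\max_X|Z_0+Z|\ge|Z_0|+\min\{\max_XZ,\ \max_X(-Z)\}.$$
By Lemma A.5 with $\theta=d$, the last minimum is at least $(\sqrt{2d}\,t-o(1))\nu\ell$ with high probability. It follows that
$$r\ge(1-o(1))\big(c_\delta I_0^{-1/2}+\sqrt{2d}\,t\,\nu\ell\big).$$
Letting $t\uparrow T$ and $\eta\downarrow0$ completes the proof of Theorem 3.1. ∎

### A.7 Lower bound in Theorem 3.2

Fix $t\in(t_\circ,T)$. Since $1-\beta t<dt_\circ$, we can choose $c<t_\circ$ and $\theta>0$ with
$$\theta t<1-\beta t<dc.$$
In particular, $\theta<d$. Put $\mu=\sqrt{2d}+\sqrt{2\theta}$. The proof has five steps.

*Step 1: spikes.* Partition the torus into $N\asymp m^{dc}$ equal cubes. In the middle third of each cube $C$, place a translate $X_C$ of one grid of mesh $\asymp m^{-t}$.

Let $\chi:\mathbb R^d\to[0,1]$ be smooth and even, equal to one on $[-1,1]^d$ and supported in $[-2,2]^d$. For small $h>0$, define
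$$g_x(y)=\frac1\nu\sum_k\frac{\chi_k}{I_k}e^{2\pi ik\cdot(y-x)},\qquad\chi_k=\chi(k/m^t)\big(1-\chi(k/m^{c+h})\big).$$
Multiplying Fourier coefficients by $I_k^{1/2}$ is an isometry from $\|\cdot\|_I$ to $L^2$, which we call whitening. The coefficients of $g_0$, and those of its whitened version, extend to smooth functions of $k\in\mathbb R^d$. These are supported in $m^{c+h}\le|k|\le2m^t$, and their derivatives of order $j$ are $O(|k|^{-j})$. By Poisson summation and repeated integration by parts, both functions are smaller than every power of $1/m$ at distance $\gtrsim m^{-c}$ from the origin.

Truncate the whitened $g_x$ at distance one third of a cube side from $x$, and undo the whitening. Call the result $\tilde g_x$. For $x\in X_C$, the whitened $\tilde g_x$ is supported in $C$, and for large $m$,
$$\|g_x-\tilde g_x\|_I\le m^{-3},\qquad|g_x|\le m^{-3}\ \text{ outside }C.$$
These bounds persist if $h\to0$ sufficiently slowly, which we now assume. Lemma A.4, applied to $\chi_k$ and $\chi_k^2$, shows that $g_x(x)=(t-c+o(1))\nu\ell$ and that $x\mapsto\langle W,\tilde g_x\rangle_I$ is a $(c,t)$-field.

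*Step 2: the prior.* Independently for each cube, let $\omega_C$ be uniform on $X_C$ with probability $p_0=m^{\theta t-dc}$, and let $\omega_C=\varnothing$ otherwise. With $f^\circ$ independent of these labels and of degree $m^c$, set
$$f=f^\circ+F,\qquad F=\mu\sum_{\omega_C\ne\varnothing}g_{\omega_C}.$$
By (8), $\mathbb E\|\iota f^\circ\|_{\mathcal H}^2\lesssim M^2(n^{-1}+m^{(\beta+d)c-1})\to0$.

With high probability there are $O(m^{\theta t})$ spikes. Their truncations are orthogonal, so $\|F\|_I^2\lesssim m^{\theta t}\ell$. By (9), $\|\iota F\|_{\mathcal H}^2\lesssim m^{\beta t-1+\theta t}\ell\to0$. Thus $\iota f$ lies in the ball with high probability.

Since $\Pi F=0$, the observation $Y$ can be generated from the two independent observations
$$\Pi Y=f^\circ+\Pi W,\qquad Y'=F+W',$$
where $W'$ is a new white noise. We give both to the estimator. As $N\lesssim m$, replacing each $g_x$ by $\tilde g_x$ in $Y'$ changes the joint law by $o(1)$ in total variation. After this replacement, the pairs formed by $\omega_C$ and the whitened $Y'$ on $C$ are independent across cubes.

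*Step 3: ambiguous cubes.* Fix $C$ and put $G(x)=\langle Y',\tilde g_x\rangle_I$ for $x\in X_C$. Let $x_C$ be a maximizer of $G$, with ties broken by a fixed rule. Define
$$\mathcal A=\{G(x_C)\ge\sqrt{2d}\,(t-c)\ell\},\qquad\mathcal A_x=\mathcal A\cap\{x_C=x\}.$$
Write $P_\varnothing$ and $P_x$ for the laws of the data on $C$ given the label. Lemma A.5 with exponent $d$, for which $\Theta=O(1)$, gives $P_\varnothing(\mathcal A)=m^{-o(1)}$. On $\mathcal A_x$,
$$\frac{dP_x}{dP_\varnothing}=\exp\Big(\mu G(x)-\frac{\mu^2}2\|\tilde g_x\|_I^2\Big)\ge\Lambda,$$
where $\Lambda=m^{(d-\theta)(t-c)+o(1)}$ is nonrandom and independent of $x$. Here we used $\mu\sqrt{2d}-\mu^2/2=d-\theta$.

The joint law of the label and the data on $C$ therefore dominates the measure
$$\sum_{x\in X_C}\Big[(1-p_0)\,\delta_\varnothing+\frac{p_0\Lambda}{\#X_C}\,\delta_x\Big]\otimes\mathbf 1_{\mathcal A_x}P_\varnothing.\tag{11}$$
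Using independent auxiliary randomness, mark $C$ with conditional probability equal to the density of (11) with respect to that joint law. A marked cube has *type 1* if $\omega_C=\varnothing$ and *type 2* if $\omega_C=x_C$. Since $\#X_C\asymp m^{d(t-c)}$, the two types have probabilities
$$\alpha_1=(1-p_0)P_\varnothing(\mathcal A)=m^{-o(1)},\qquad\alpha_2=\frac{p_0\Lambda}{\#X_C}P_\varnothing(\mathcal A)=m^{(\theta-d)c+o(1)}.$$
The weights in (11) do not depend on the data. Hence, given all data and marks, the types of the marked cubes are independent, with probabilities proportional to $\alpha_1$ and $\alpha_2$.

*Step 4: two well-spread sets.* Let $\check u$ be any estimator, and include its randomization in the data. For each marked cube put
$$e_C=\check u(x_C)-\mathbb E[f^\circ\mid\Pi Y](x_C).$$
Let $e_{\rm med}$ be a median of these numbers, and define
$$X_1=\{x_C:C\text{ has type 1},\ e_C\ge e_{\rm med}\},\qquad X_2=\{x_C:C\text{ has type 2},\ e_C\le e_{\rm med}\}.$$
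With high probability there are $(1+o(1))N(\alpha_1+\alpha_2)$ marked cubes. Each median condition selects at least half of them, using only the data and the marks. By Step 3, $\#X_i\ge N\alpha_i/4$ with high probability.

Unconditionally, the cubes have type $i$ independently with probability $\alpha_i$. Apply the Chernoff bound to each of the polynomially many cubical blocks of cubes. With high probability, every ball of radius $m^{-\tau}$, $0\le\tau\le c$, then meets $O(\ell+N\alpha_im^{-d\tau})$ cubes of type $i$.

Put $\theta_1=d$ and $\theta_2=\theta$, so that $N\alpha_i=m^{\theta_ic+o(1)}$. For $0\le\tau\le c$, we obtain
$$\frac{\#(X_i\cap B(x,m^{-\tau}))}{\#X_i}\lesssim\frac\ell{N\alpha_i}+m^{-d\tau}\le m^{-\theta_i\tau+o(1)}.$$

*Step 5: conclusion.* The variables $Z_0$ and $Z$ in (10) are independent of the data, marks and labels. Apply Lemma A.5 conditionally on $X_1$ and $X_2$. With high probability,
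$$\max_{X_1}(-Z)\ge(\sqrt{2d}\,c-o(1))\nu\ell,\qquad\max_{X_2}Z\ge(\sqrt{2\theta}\,c-o(1))\nu\ell.$$
At $x_C$, the error $\check u-f$ equals $e_C-Z_0-Z(x_C)-F(x_C)$. By Step 1, $F=o(\nu\ell)$ on $X_1$ and $F=(\mu(t-c)+o(1))\nu\ell$ on $X_2$. Therefore
$$\begin{aligned}\max_{X_1}(\check u-f)&\ge e_{\rm med}-Z_0+\big(\sqrt{2d}\,c-o(1)\big)\nu\ell,\\\max_{X_2}(f-\check u)&\ge Z_0-e_{\rm med}+\big(\sqrt{2\theta}\,c+\mu(t-c)-o(1)\big)\nu\ell.\end{aligned}$$
The larger of two numbers is their average plus half their distance. Hence, with high probability,
$$\sup|\check u-f|\ge|Z_0-e'|+\big(\tfrac12\mu t-o(1)\big)\nu\ell,$$
where $e'$ is a nonrandom shift of $e_{\rm med}$ and is thus independent of $Z_0$. By Anderson's inequality, $|Z_0-e'|$ is stochastically at least $|Z_0|$. Since the target lies in the ball with high probability,
$$r(\check u)\ge(1-o(1))\big(c_\delta I_0^{-1/2}+\tfrac12\mu t\,\nu\ell\big).$$

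Let $\theta\uparrow(1-\beta t)/t$ and $\eta\downarrow0$. Restoring the stars, we obtain, for every $t\in(t_\circ,T)$,
$$r_{\rm all}\ge(1-o(1))\Big(\frac{c_\delta\sigma_V}{\sqrt n}+\frac12\Big[t+\sqrt{t(1-\beta t)/d_*}\Big]U\Big).$$
By (2), the supremum over these $t$ of the coefficient of $U$ is $\kappa/\beta$. This completes the proof of Theorem 3.2. ∎
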